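# Multiagent Matroid Upgrading with Shared Elements: Where Fairness and Efficiency Become Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Peng, Xu, Xu and Zhang showed that a greedy algorithm optimally chooses $k$ elements to upgrade for agents who each buy a minimum-cost matroid basis, provided that the agents' ground sets are disjoint. We determine how far disjointness can be relaxed when the matroids are given by independence oracles. The answer depends on the *overlap graph*, which joins agents who share an element, and on the number of distinct cost values.

For a subgraph-closed class of overlap graphs, linear objectives are solvable in polynomial time exactly when all the graphs are bipartite. For convex objectives, which express fairness, the condition is bipartiteness with two cost values, maximum degree at most one with any fixed number of three or more, and the absence of edges with unrestricted costs. Every other case needs $2^{\Omega(m)}$ queries on $m$ elements, even with randomization.

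The last two boundaries persist when each agent knows its own matroid and only communication is charged. Exact minimax upgrading needs $2^{\Omega(m)}$ bits for two agents with $O(m)$-bit costs, and $2^{\Omega(\sqrt m)}$ bits for three agents with costs in $\{0,1,2\}$. On the same instances, the total cost can be minimized in polynomial time.

## 1 Introduction

A planner who can afford only a few improvements must decide whom they should benefit. It may minimize the agents' total cost, or it may protect those who are worst off. Ma et al. [1] found a matroid model in which one greedy rule serves both goals. In their model every improvement benefits a single agent. We ask how much of this tractability survives when an improvement can benefit several.

There is a set $E$ of $m$ elements. Element $e$ has a default cost $d(e)$ and an upgraded cost $u(e)$, with $d(e)\ge u(e)\ge0$. After a set $S$ is upgraded, $e$ costs $c_S(e)=u(e)$ if $e\in S$ and $c_S(e)=d(e)$ otherwise. Agent $i\in[n]$ has a matroid $M_i$ on $E_i\subseteq E$ and pays $\delta_S(M_i)$, the minimum $c_S$-cost of a basis. The problem is

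$$\min_{S\subseteq E,\ |S|\le k}\ \Phi\big(\delta_S(M_1),\dots,\delta_S(M_n)\big).$$

As in [1], $\Phi(x)$ is $\sum_iF_i(x_i)$ or $\max_iF_i(x_i)$ for non-decreasing convex functions $F_i$. We call these objectives *convex*. Our only change to the model is that the sets $E_i$ may intersect.

The *overlap graph* joins $i$ and $j$ when $E_i\cap E_j\neq\emptyset$. The *levels* of an instance are the distinct values taken by $d$ and $u$.

### 1.1 Applications

**Shared networks.** Operators who maintain spanning trees of their own subnetworks may use some of the same links. Upgrading such a link helps all of them.

**Backbone and regions.** A backbone operator may share links with several regional operators who share none with each other. The overlap graph is then a star.

### 1.2 Our Contributions

An objective is *linear* if it is $\sum_i\alpha_ix_i$ with $\alpha_i\ge0$. It is *equalizing* if it is $\max_ix_i$, or $\sum_iF(x_i)$ for one strictly convex non-decreasing $F$. Equalizing objectives cover minimization of the $\ell_q$ norm for every $1<q\le\infty$.

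**Main Theorem.** *Let $\mathcal H$ be a class of graphs closed under subgraphs. Consider instances whose overlap graph lies in $\mathcal H$ and whose matroids are given by independence oracles. In each row below, the problem is solvable in polynomial time if the condition holds. Otherwise every randomized algorithm needs $2^{\Omega(m)}$ queries.*

| Row | Objective | Number of levels | Condition on every graph in $\mathcal H$ |
|---|---|---|---|
| 1 | linear | unrestricted | bipartite |
| 2 | convex | at most $2$ | bipartite |
| 3 | convex | at most $\tau$, for a fixed $\tau\ge3$ | maximum degree at most $1$ |
| 4 | convex | unrestricted | no edges |

*The lower bound of row 1 holds for the plain sum with two levels. Those of rows 2–4 hold for each equalizing objective. When the condition of row 3 or row 4 fails, the agents also need $2^{\Omega(\sqrt m)}$ or $2^{\Omega(m)}$ bits of communication, respectively.*

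Row 4 says that the polynomial-time result of [1] does not extend to even one edge of overlap. The failure is quantitatively sharp. With $s$ shared elements, one can try all $2^s$ ways of upgrading them and solve the remaining disjoint instances. Two agents already force $\Omega(2^s/s^{5/2})$ queries, so this is optimal up to a polynomial factor.

Row 3 comes from a feature of the upgrading model: all owners of an element see the same costs. Two agents pay equally for the upgrades they both use, so the difference between their costs is determined by a few counts. This yields an algorithm with $16^\tau\operatorname{poly}(m)$ queries, and exponential dependence on $\tau$ is necessary. A third agent breaks the argument, because it can pass choices between the other two while its own cost stays constant.

### 1.3 Other Related Works

For one agent, upgrading amounts to finding a cheapest basis with a bounded number of red elements, which the swap sequences of Gabow and Tarjan [2] solve. Lendl, Peis and Timmermans [3] and Iwamasa and Takazawa [4] minimize the total cost of two bases under constraints on their intersection. Our algorithms borrow their method of reducing to weighted or valuated matroid intersection, and the positive half of row 1 is close to their results.

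Our query bounds reuse three known families of hidden matroids:

- the exact-weight family of Doron-Arad, Kulik and Shachnai [5];
- the common-basis family of Hörsch et al. [6];
- the matroid parity family of Lovász [7] and Jensen and Korte [8].

We contribute the reductions that realize these families through upgrades with common costs, and the algorithms showing that no further hard case exists. If three agents own the same ground set, a near-brute-force bound already follows from 3-matroid intersection [9]. In our hard instances no element has more than two owners.

The constructions in [5–9] hide information in a single matroid, so they give no communication bound once its owner knows it. Plaut and Roughgarden [10] obtain exponential communication bounds for dividing private goods fairly between two submodular agents. Ours concern minimum-basis costs, in settings where the sum is easy to optimize.

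### 1.4 Paper Organization

Section 2 fixes the computational models. Section 3 states the component theorems, derives the Main Theorem, and sets up the lower bounds. Sections 4 and 5 prove those bounds for two agents and for more agents. Section 6 gives the algorithms, Section 7 treats graphic matroids, and Section 8 concludes.

## 2 Preliminaries

- **Input:** the nonempty sets $E_i$, the costs, the quota $k\le m$, the objective, and access to the matroids.
- **Output:** an optimal set among the *feasible* sets, those $S$ with $|S|\le k$.
- **Query model:** an algorithm may ask whether a set is independent in some $M_i$. In running times, a query or an evaluation of $F_i$ is one step.
- **Communication model:** only agent $i$ knows $M_i$, and everything else is public. The agents have unlimited computing power and shared randomness. They broadcast bits until all of them know the output.

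Lower bounds concern the worst-case cost of succeeding with probability at least $2/3$, and hold for infinitely many $m$. A $q$-query algorithm gives a $q$-bit protocol, because all agents can simulate it while the owner answers each query.

We write $w(A)=\sum_{e\in A}w(e)$ and use $\oplus$ for direct sums. For a collection of disjoint pairs, the bases of its *pair matroid* are the sets with exactly one element from each pair. We use four published results.

**Lemma 2.1 (Matroid intersection; see [11, Chapter 41]).** *Given two matroids on $X$ and element weights, one can find a minimum-weight common basis, or determine that none exists, in polynomial time. One also obtains a certificate consisting of polynomially many rank inequalities. The minimum weight of $\xi\in[0,1]^X$, subject to these inequalities and to $\xi(X)$ equalling the rank of each matroid, is the optimum ($+\infty$ if there is no common basis).*

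A real function $\omega$ on the bases of a matroid is a *valuation* if it has the following property. For all bases $Z,Z'$ and $e\in Z\setminus Z'$, there is $f\in Z'\setminus Z$ such that $Z-e+f$ and $Z'+e-f$ are bases and
$$\omega(Z-e+f)+\omega(Z'+e-f)\le\omega(Z)+\omega(Z').$$

**Lemma 2.2 (Murota [12]).** *Given valuations of two matroids, their sum can be minimized over the common bases in polynomial time.*

**Lemma 2.3 (Doignon [13]).** *A finite family of convex sets in $\mathbb R^D$ has a common integer point if every subfamily of at most $2^D$ members has one.*

**Lemma 2.4 (Set disjointness [14]).** *Two parties holding subsets of an $N$-element universe need $\Omega(N)$ bits of randomized communication to decide whether the subsets intersect.*

## 3 The Classification

**Theorem 3.1 (Algorithms).**

(a) *If the overlap graph is bipartite, every linear objective can be minimized in polynomial time.*

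(b) *If it is bipartite and there are at most two levels, so can every convex objective.*

(c) *If it has maximum degree at most one and there are $\tau$ levels, every convex objective can be minimized in time $m^{O(\tau)}$. With unrestricted computation, $16^\tau\operatorname{poly}(m)$ queries suffice.*

(d) *For any overlap graph, if $s$ elements are shared, every convex objective can be minimized in time $2^s\operatorname{poly}(n,m)$.*

**Theorem 3.2 (One edge).** *Fix an equalizing objective. Two agents with $s$ shared elements and $m\le s+1$ need*

(a) *$\Omega(2^s/s^{5/2})$ queries, even with integer costs of magnitude $O(s^2)$;*

(b) *$\Omega(2^{s/2}/s^{5/2})$ bits of communication, even with $O(s)$-bit integer costs.*

**Theorem 3.3 (Two edges).** *Fix an equalizing objective. Three agents whose overlap graph is a path need $2^{\Omega(m)}$ queries and $2^{\Omega(\sqrt m)}$ bits of communication, even with all costs in $\{0,1,2\}$.*

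**Theorem 3.4 (Odd cycles).** *Fix an odd cycle as the overlap graph. Minimizing the sum, or any equalizing objective, needs $2^{\Omega(m)}$ queries, even when $d\equiv1$, $u\equiv0$, and every element has exactly two owners.*

We defer the proofs and first derive the classification.

*Proof of the Main Theorem.* Parts (a)–(d) of Theorem 3.1 give the algorithms for rows 1–4, with $s=0$ in row 4. If the condition of row 1 or 2 fails, then $\mathcal H$ contains an odd cycle and Theorem 3.4 applies. If the condition of row 3 fails, then $\mathcal H$ contains the three-vertex path and Theorem 3.3 applies. If the condition of row 4 fails, then $\mathcal H$ contains a single edge and Theorem 3.2 applies. ∎

The rest of this section collects the tools common to the lower bounds.

**Definition 3.5 (Target).** An integer vector $t$ is a *target* of an instance if $\sum_i\delta_S(M_i)\ge\sum_it_i$ for every feasible $S$. A feasible set *attains* $t$ if $\delta_S(M_i)=t_i$ for all $i$.

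Let $T=\max_it_i$. To *pad* the instance, give each agent $i$ private coloops with $u=d$ and total cost $T-t_i$. Upgrading these has no effect, so we omit them from solutions.

**Lemma 3.6 (Padding).** *If a target is attainable, then under any equalizing objective every optimal solution of the padded instance attains it in the original instance.*

*Proof.* The padded costs of any feasible set have mean at least $T$. Their maximum is therefore at least $T$, with equality only if all of them equal $T$. A strictly convex non-decreasing $F$ is strictly increasing. So Jensen's inequality shows that the sum of the $F$-values is at least $nF(T)$, again with equality only if all costs equal $T$. A set attaining $t$ achieves equality in both cases. ∎

**Observation 3.7.** *Suppose that $M$ has rank $k$ and that every default cost exceeds every upgraded cost. For a subset $S$ of its ground set with $|S|\le k$, we have $\delta_S(M)\ge u(S)$, with equality exactly when $S$ is a basis.*

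*Proof.* For a basis $B$ we have $c_S(B)-u(S)=d(B\setminus S)-u(S\setminus B)$ and $|B\setminus S|\ge|S\setminus B|$. The difference is positive unless $B=S$. ∎

Let $0<\rho<|X|$. A family $\mathcal C$ of $\rho$-subsets of $X$ is *sparse* if no two members share $\rho-1$ elements. For $\mathcal A\subseteq\mathcal C$, define $Q(\mathcal A)$ by declaring independent all sets of size at most $\rho$, except those in $\mathcal C\setminus\mathcal A$.

This is the standard sparse paving matroid of rank $\rho$. To check augmentation, take an independent $\rho$-set $B$ and a $(\rho-1)$-set $I\not\subseteq B$. There are at least two sets $I+e$ with $e\in B\setminus I$, and at most one lies in $\mathcal C$.

**Lemma 3.8 (Hiding).** *Let $\mathcal C$ be sparse.*

(i) *Identifying an unknown $A\in\mathcal C$ takes at least $\frac23|\mathcal C|-1$ queries to $Q(\{A\})$.*

(ii) *Suppose that one agent's matroid depends on $\mathcal A\subseteq\mathcal C$, another's depends on $\mathcal B\subseteq\mathcal C$, and all other data are fixed. If a fixed target is attainable exactly when $\mathcal A\cap\mathcal B\ne\emptyset$, then minimizing an equalizing objective on the padded instances takes $\Omega(|\mathcal C|)$ bits.*

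*Proof.* (i) Fix the random bits of a $q$-query algorithm, and run it while reporting every member of $\mathcal C$ dependent. It queries at most $q$ members and outputs at most one. For every other $A$, the true run is identical and fails. For uniform $A$, the success probability is thus at most $(q+1)/|\mathcal C|$.

(ii) After the protocol, each agent announces whether the output gives it its target cost. By Lemma 3.6 this decides disjointness, so Lemma 2.4 applies. ∎

We will repeatedly use the following family from [5]. For even $N$, the $N/2$-subsets of $[N]$ have at most $N^2/4+1$ different sums. Let $\sigma$ be a most frequent sum, and let $\mathcal C_N$ consist of all $N/2$-subsets with that sum. A single exchange changes the sum, so $\mathcal C_N$ is sparse. Its size is $\Omega(2^N/N^{5/2})$.

## 4 Two Agent Upgrading

An upgrade never hurts either agent, so we must create a conflict between them. We do so by making the elements with larger upgraded cost also offer larger savings. An agent who chooses among elements then wants the cheap ones upgraded. An agent who must buy all of them wants the expensive ones upgraded.

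Let $Q_1,Q_2$ be matroids of ranks $\rho_1,\rho_2$ on disjoint sets $X_1,X_2$. Let $w$ be a positive integer weight on $X=X_1\cup X_2$, and put $K=\max_ew(e)$. Both agents own all of $X$, and we set

$$M_1=Q_1\oplus\mathrm{Free}(X_2),\qquad M_2=\mathrm{Free}(X_1)\oplus Q_2,$$
$$u=w,\qquad d=K+2w,\qquad k=\rho_1+\rho_2.$$

Write $\Lambda_1=d(X_2)-K\rho_2$ and $\Lambda_2=d(X_1)-K\rho_1$.

**Lemma 4.1.** *For every integer $z$, the vector $(\Lambda_1+z,\Lambda_2-z)$ is a target. The sets attaining it are exactly the unions $B_1\cup B_2$ of bases of $Q_1$ and $Q_2$ with $w(B_1)-w(B_2)=z$.*

*Proof.* The two free parts together cost $d(X)-K|S|-w(S)$. By Observation 3.7, every feasible $S$ satisfies

$$\delta_S(M_1)+\delta_S(M_2)=\big[\delta_S(Q_1\oplus Q_2)-w(S)\big]+d(X)-K|S|\ \ge\ \Lambda_1+\Lambda_2 .$$

Equality holds exactly when $S$ is a basis $B_1\cup B_2$ of $Q_1\oplus Q_2$. For such a set,

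$$\delta_S(M_1)=w(B_1)+d(X_2)-K\rho_2-w(B_2)=\Lambda_1+w(B_1)-w(B_2).\qquad∎$$

*Proof of Theorem 3.2.* In both parts we pad with at most one coloop.

(a) Take $X_1=[N]$, $X_2=\emptyset$, $w(j)=j$ and $z=\sigma$. Let $Q_1=Q(\{A\})$ for an unknown $A\in\mathcal C_N$. Then $s=N$, and all costs, including the padding, are $O(N^2)$.

The only basis of $Q_1$ with weight $\sigma$ is $A$. By Lemmas 4.1 and 3.6, the optimal solution is $A$. Each query to an agent can be answered with at most one query to $Q_1$, so Lemma 3.8(i) gives the bound.

(b) Let $X_1,X_2$ be copies of $[N]$, so that $s=2N$. Take $Q_1=Q(\mathcal A)$ and $Q_2=Q(\mathcal B)$ for $\mathcal A,\mathcal B\subseteq\mathcal C_N$. Give $j$ weight $N^22^j+j$ in $X_1$ and weight $N^22^j$ in $X_2$, and set $z=\sigma$. For bases $B_1,B_2$,

$$w(B_1)-w(B_2)-\sigma=N^2\Big(\sum_{j\in B_1}2^j-\sum_{j\in B_2}2^j\Big)+\Big(\sum_{j\in B_1}j-\sigma\Big).$$

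The last term has absolute value at most $N^2/4$. The expression therefore vanishes exactly when $B_1$ and $B_2$ are the same member of $\mathcal C_N$. That member is a basis of both matroids exactly when it lies in $\mathcal A\cap\mathcal B$. Lemma 3.8(ii) completes the proof. ∎

These instances have at most $2s+1$ levels. Hence the factor $16^\tau$ in Theorem 3.1(c) cannot be replaced by $2^{o(\tau)}$, even for communication.

## 5 Multiple Agent Upgrading

### 5.1 Three Agents on a Path

With three levels, large weights are no longer available. We replace them by long chains of forced choices, which a central agent passes between its neighbors.

Let $L_1,\dots,L_q$ be matroids on disjoint sets $U_1,\dots,U_q$, and let $k$ be the sum of their ranks. Suppose that $U=\bigcup_iU_i$ is partitioned into $k$ pairs. Let $u:U\to\{0,1\}$ be constant on each pair, and let $W$ be the number of pairs with $u=1$.

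The *relay instance* has $d\equiv2$ and quota $k$. Its *center* holds the pair matroid on $U$, and *leaf* $i$ holds $L_i$. The overlap graph is a star.

**Lemma 5.1 (Relay).** *Let $z_1,\dots,z_q$ be integers with sum $W$. Then $(W,z_1,\dots,z_q)$, with the center listed first, is a target. A set $S$ attains it exactly when $S$ contains one element of each pair and, for every $i$, the set $S\cap U_i$ is a basis of $L_i$ with $u(S\cap U_i)=z_i$.*

*Proof.* Suppose that a feasible $S$ misses $x$ pairs entirely. Then the center pays at least $W+x$, while $u(S)\ge W-x$. By Observation 3.7, the leaves together pay $\delta_S(\bigoplus_iL_i)\ge u(S)$. The total is at least $2W$, so the vector is a target.

If $S$ attains it, then $x=0$. Since $|S|\le k$, the set $S$ has exactly one element of each pair, and $u(S)=W$. The leaves also pay $W$ in total, so $S$ is a basis of $\bigoplus_iL_i$ by Observation 3.7. The same observation shows that leaf $i$ pays $u(S\cap U_i)$, which must equal $z_i$.

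Conversely, a set with the stated properties has size $k$, costs the center $W$, and costs leaf $i$ exactly $z_i$. ∎

A *wire of weight $w\ge1$* consists of pairs $\{a_h,b_h\}$ for $h=0,\dots,2w$, with $u(a_h)=u(b_h)=h\bmod2$. Its *links* are the sets $\{b_{h-1},a_h\}$ for $h=1,\dots,2w$, and a link is odd or even according to $h$. The two ends $a_0$ and $b_{2w}$ lie in no link and have upgraded cost zero.

A set with exactly one element from each pair and each link has only two possible states on the wire:

- **On:** it contains all the $a_h$. Each odd link contributes $1$ to its upgraded cost, and each even link contributes $0$.
- **Off:** it contains all the $b_h$. Each odd link contributes $0$, and each even link contributes $1$.

**Lemma 5.2.** *Let $Q_1,Q_2$ be rank-$\rho$ matroids on $X$, let $w$ be a positive integer weight on $X$, and let $0\le z\le w(X)$ be an integer. There is a relay instance with two leaves and a target whose attaining sets correspond to the common bases of weight $z$. Only the matroid of leaf $i$ depends on $Q_i$. After padding, the instance has $\Theta(w(X))$ elements and costs in $\{0,1,2\}$.*

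*Proof.* Build a wire of weight $w(j)$ for each $j\in X$, so that $W=w(X)$.

- Leaf 1 holds the direct sum of $Q_1$, placed on the ends $a_0$, and the pair matroid of all odd links.
- Leaf 2 holds the direct sum of the dual $Q_2^*$, placed on the ends $b_{2w(j)}$, and the pair matroid of all even links.

The two ranks sum to $\rho+(|X|-\rho)+2W$, which is the number of pairs. We apply Lemma 5.1 with $(z_1,z_2)=(z,W-z)$.

An attaining set has one element of each pair and each link, so every wire is on or off. Consider any such assignment of states, and let $I$ index the wires that are on. The resulting set gives a basis for leaf 1 exactly when $I$ is a basis of $Q_1$. It gives a basis for leaf 2 exactly when $X\setminus I$ is a basis of $Q_2^*$, that is, when $I$ is a basis of $Q_2$. Its upgraded costs in the two leaves are $w(I)$ and $W-w(I)$. This proves the correspondence.

Padding with unit-cost coloops adds $W$ elements to the $4W+2|X|$ wire elements. ∎

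*Proof of Theorem 3.3.* For the query bound, let $X$ consist of $N$ pairs, with $N$ even, each having one element of weight 1 and one of weight 2. Let $Q_2$ be their pair matroid. Following [6], let $\mathcal C$ be the family of its bases of weight $z=3N/2$.

Two members of $\mathcal C$ differ in at least two pairs, so $\mathcal C$ is sparse, and $|\mathcal C|=\binom N{N/2}$. Set $Q_1=Q(\{A\})$ for $A\in\mathcal C$. Then $A$ is the only common basis of weight $z$. By Lemmas 5.2 and 3.6, an optimal solution reveals $A$. Since $m=\Theta(N)$, Lemma 3.8(i) gives $2^{\Omega(m)}$ queries.

For the communication bound, take $X=[N]$, $w(j)=j$ and $z=\sigma$. Let $Q_1=Q(\mathcal A)$ and $Q_2=Q(\mathcal B)$ with $\mathcal A,\mathcal B\subseteq\mathcal C_N$. The common bases of weight $\sigma$ are the members of $\mathcal A\cap\mathcal B$. Since $m=\Theta(N^2)$, Lemma 3.8(ii) gives $2^{\Omega(\sqrt m)}$ bits. ∎

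### 5.2 Odd Cycles

Around an odd cycle, forced alternation makes two elements of one agent rise or fall together. This produces the hard instances of matroid parity [7, 8].

*Proof of Theorem 3.4.* Let the cycle have length $g$, and let $N$ be even. For $j\in[N]$ and $i\in[g]$, create an element $e_{j,i}$ owned by agents $i$ and $i+1$, where agent $g+1$ means agent 1. Set $d\equiv1$, $u\equiv0$ and $k=gN/2$.

Each agent $i\ge2$ holds the pair matroid of the pairs $\{e_{j,i-1},e_{j,i}\}$. Let $\mathcal C$ consist of the sets $\{e_{j,1},e_{j,g}:j\in I\}$ with $|I|=N/2$. This family is sparse. Agent 1 holds $Q(\{A\})$ for some $A\in\mathcal C$. All agents have rank $N$, and the zero vector is a target.

Suppose that $S$ attains this target. Then $S\cap E_i$ contains a basis for every $i$. Since $\sum_i|S\cap E_i|=2|S|\le gN$, each $S\cap E_i$ is itself a basis. Membership in $S$ therefore alternates along $e_{j,1},\dots,e_{j,g}$. As $g$ is odd, $S$ contains both ends or neither. Thus $S\cap E_1$ is a basis lying in $\mathcal C$, so it equals $A$.

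Conversely, let $I$ index $A$. Choose $e_{j,i}$ for odd $i$ when $j\in I$, and for even $i$ when $j\notin I$. This set has size $gN/2$ and attains the target.

Hence every optimal solution reveals $A$, both for the sum and for equalizing objectives. Since $m=gN$ and $|\mathcal C|=\binom N{N/2}$, Lemma 3.8(i) gives the bound. ∎

## 6 The Tractable Cases

### 6.1 Plans and Profiles

Suppose that the overlap graph has a bipartition $(L,R)$. Every element then has at most one owner on each side. Form $\widehat M_i$, with ground set $\widehat E_i$, by replacing each $e\in E_i$ with parallel copies:

- a *default copy* of cost $d(e)$, belonging to $i$ alone;
- a *solo copy* of cost $u(e)$, belonging to $i$ alone;
- if $e$ is shared, a *joint copy* of cost $u(e)$, common to both owners.

A *plan* is a set $Z$ of copies such that $Z\cap\widehat E_i$ is a basis of $\widehat M_i$ for every $i$. Agent $i$ pays the cost $c_i(Z)$ of that basis. The *price* of $Z$ is its number of solo and joint copies.

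**Lemma 6.1.** *Minimizing the objective over feasible sets is equivalent to minimizing it over plans of price at most $k$.*

*Proof.* Given $S$, choose a cheapest basis for each agent. Represent an upgraded element by its joint copy if two of these bases use it, and by a solo copy if one does. Represent all other basis elements by default copies. The resulting plan has price at most $|S|$ and the same costs.

Given a plan $Z$, let $S$ consist of the elements having a solo or joint copy in $Z$. Then $|S|$ is at most the price, and $\delta_S(M_i)\le c_i(Z)$ for all $i$. The claim follows because the objective is non-decreasing. ∎

Partition the non-joint copies into *classes*, each containing copies of one kind from one side. A *profile* is an integer vector $x$ with $0\le x_C\le|C|$ for every class $C$. A plan has profile $x$ if it contains $x_C$ copies from each class $C$.

Let $K_L(x)$ be the direct sum, over the left classes $C$, of the uniform matroids of rank $x_C$ on $C$. Define $K_R(x)$ likewise.

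**Lemma 6.2.** *The price of a plan is an affine function of its profile. The plans with profile $x$ are exactly the common bases of*

$$N_1=\Big(\bigoplus_{i\in L}\widehat M_i\Big)\oplus K_R(x)\qquad\text{and}\qquad N_2=\Big(\bigoplus_{i\in R}\widehat M_i\Big)\oplus K_L(x).$$

*Proof.* Every joint copy has one left owner. The price therefore equals the total rank of the left agents, minus the number of left default copies used, plus the number of right solo copies used.

The ground set of each $N_j$ is the set of all copies. Being a basis of $N_1$ imposes the left basis conditions and the right counts. Being a basis of $N_2$ imposes the remaining conditions. ∎

### 6.2 Bipartite Overlap

*Proof of Theorem 3.1(a).* Use four classes: default and solo copies on each side. There are polynomially many profiles. A linear objective is additive over copies, so Lemmas 6.2 and 2.1 give the best plan for each profile of price at most $k$. ∎

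*Proof of Theorem 3.1(b).* Let all costs lie in $\{\alpha,\beta\}$, with $\alpha<\beta$. An element with $u(e)=\beta$ gains nothing from an upgrade, so we delete its solo and joint copies. On each side use three classes: solo copies, default copies of cost $\alpha$, and *expensive* default copies of cost $\beta$. Enumerate the profiles of price at most $k$.

Let $r_i$ be the rank of $M_i$, and let $y_i(Z)$ count the expensive copies of agent $i$ in $Z$. Its contribution to a sum objective is $G_i(y_i(Z))$, where

$$G_i(y)=F_i\big(\alpha r_i+(\beta-\alpha)y\big)$$

is convex. We claim that $\omega_1(Z)=\sum_{i\in R}G_i(y_i(Z))$ is a valuation of $N_1$.

Take bases $Z,Z'$ and $e\in Z\setminus Z'$. If $e$ is outside the right expensive class, a symmetric exchange within its direct summand leaves both values unchanged. Otherwise $e$ lies in a uniform summand and belongs to some agent $i\in R$. If $Z'\setminus Z$ contains an expensive copy of $i$, exchanging with it again changes nothing.

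In the remaining case $y_i(Z)>y_i(Z')$. The class totals agree, so $y_j(Z)<y_j(Z')$ for some $j\in R$. Exchange $e$ with an expensive copy of $j$ in $Z'\setminus Z$. Convexity of $G_i$ and $G_j$ gives the required inequality.

Symmetrically, the left agents' contribution is a valuation of $N_2$. Lemma 2.2 now solves each profile.

For $\max_iF_i$, the optimum is one of the polynomially many values $G_i(y)$ with $y\in\{0,\dots,r_i\}$. To test a candidate $\theta$, minimize the sum of the non-decreasing convex functions $\max\{0,F_i-\theta\}$ and check whether the result is zero. ∎

### 6.3 Isolated Pairs and Few Shared Elements

*Proof of Theorem 3.1(c).* It suffices to solve each connected component for each quota $t\le k$, since dynamic programming then distributes the quota under either a sum or a maximum. A single agent is handled by part (a), because $F_i$ is non-decreasing.

Consider a component with agents 1 and 2, and write $\Phi$ for its objective. Classify the non-joint copies by agent, kind and cost, which gives $D\le4\tau$ classes. A plan with profile $x$ costs agent $i$

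$$\ell_i(x)+(\text{the cost of its joint copies}),$$

where $\ell_i$ is linear. The second term is the same for both agents. Let $g(x)$ be its minimum over plans with profile $x$, which Lemmas 6.2 and 2.1 compute. The best objective value for this profile is

$$\psi(x)=\Phi\big(\ell_1(x)+g(x),\ \ell_2(x)+g(x)\big),$$

with $g(x)=\psi(x)=+\infty$ if there is no such plan. Enumerating at most $(m+1)^D$ profiles proves the time bound.

For the query bound we use the centerpoint method; see Basu and Oertel [15]. We first show that evaluating one profile $x$ yields a convex lower bound on $\psi$ that is exact at $x$.

Consider the certificate from Lemma 2.1. Each of its inequalities follows from one rank inequality of $\widehat M_1$ or $\widehat M_2$, the bounds $0\le\xi\le1$, and the equations $\xi(C)=x_C$. For $y\in\mathbb R^D$, let $g_x(y)$ be the minimum joint cost of a vector $\xi$ satisfying

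- those rank inequalities of $\widehat M_1$ and $\widehat M_2$;
- the bounds $0\le\xi\le1$ and the equations $\xi(\widehat E_i)=\operatorname{rank}M_i$;
- the equations $\xi(C)=y_C$ for all classes $C$.

As the value of a linear program in its right-hand side, $g_x$ is convex, with value $+\infty$ where the program is infeasible. It is known without further queries. Every plan satisfies the constraints for its own profile, so $g_x\le g$ on profiles. The certificate gives $g_x(x)=g(x)$.

Define $\psi_x$ by substituting $g_x$ for $g$ in $\psi$. Since $\Phi$ is convex and non-decreasing, $\psi_x$ is convex, $\psi_x\le\psi$ on profiles, and $\psi_x(x)=\psi(x)$.

Now maintain a set $Y$ of candidates, initially all profiles of price at most $t$. Call $Y'\subseteq Y$ *large* if $|Y\setminus Y'|<2^{-D}|Y|$. Any $2^D$ large subsets share a point of $Y$. By Lemma 2.3, some integer point $x$ lies in the convex hull of every large subset. In particular $x\in\operatorname{conv}Y$, so $x$ is a profile of price at most $t$. Evaluate it, and replace $Y$ by

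$$Y'=\{y\in Y:\psi_x(y)<\psi(x)\}.$$

No discarded profile is better than $x$. By convexity $x\notin\operatorname{conv}Y'$, so $Y'$ is not large. Thus $|Y'|\le(1-2^{-D})|Y|$. After at most $2^DD\ln(m+1)+1$ rounds no candidate remains, and the best evaluated profile is optimal. Each round uses polynomially many queries. ∎

*Proof of Theorem 3.1(d).* Enumerate the shared elements to be upgraded, and freeze the costs of all shared elements accordingly. The agents no longer interact. Solve each agent for each quota by part (a), or by the greedy algorithm of [1], and distribute the remaining quota by dynamic programming. ∎

## 7 Further Extensions

The same gadgets give hardness for explicitly presented graphic matroids, the main case considered in [1].

**Theorem 7.1.** *For each equalizing objective, finding an optimal upgrade set for graphic matroids is NP-hard in both of the following cases:*

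(a) *two agents, with costs written in binary;*

(b) *an unbounded number of agents with a star overlap graph and costs in $\{0,1,2\}$.*

*Proof.* All matroids below are direct sums of pair matroids and coloops. They are therefore graphic matroids of paths with some edges doubled.

(a) Take a Subset Sum instance $p_1,\dots,p_N$ with required sum $b$ [16]. In Lemma 4.1, let $X_2=\emptyset$, and let $Q_1$ be a pair matroid whose $j$-th pair has weights $1$ and $p_j+1$. With $z=N+b$, the target is attainable exactly when some subset sums to $b$.

(b) We reduce from positive 1-in-3 SAT [16]. For a variable occurring in $w\ge1$ clauses, build a wire of weight $w$ and close it by identifying $a_{2w}$ with $a_0$ and $b_{2w}$ with $b_0$. The closed wire still has only the states on and off, which represent true and false.

Create two leaves $C^+$ and $C^-$ for each clause $C$. If the $h$-th occurrence of a variable is in $C$, give link $2h-1$ to $C^+$ and link $2h$ to $C^-$. Each leaf holds the pair matroid of its links. There are equally many links and pairs, so this is a relay instance, and $W$ is three times the number of clauses.

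Under an assignment of states, $C^+$ pays the number of true variables in $C$, and $C^-$ pays the number of false ones. Give them targets 1 and 2. By Lemma 5.1, the target is attainable exactly when some assignment makes one variable true in every clause. Padding with unit-cost coloops keeps the size polynomial.

In both cases, Lemma 3.6 shows that an optimal solution decides attainability. ∎

## 8 Conclusion

In the oracle model, the boundary of exact matroid upgrading is set by three obstructions. One edge of overlap makes fairness hard with unrestricted costs. Two adjacent edges make it hard with three cost levels. An odd cycle makes even the total cost hard to minimize with two levels. When the relevant obstruction is absent, the problem is solvable in polynomial time.

Three communication questions remain open. For the three-agent path with three levels, our bounds leave a gap between $2^{\Omega(\sqrt m)}$ and $2^{O(m)}$. Our two-agent communication bound uses exponentially large costs, and we do not know whether polynomially bounded costs suffice. Finally, the odd-cycle bound applies only to queries, so a polynomial protocol may exist for linear objectives when each element has at most two owners.
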